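# Optimal selection among two-stage stochastic actions under a budget is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent attempts independent actions one after another, collects the reward of the first that succeeds, and may carry out at most $k$ trials. Blatz, Fishkind and Priebe showed that a greedy algorithm is optimal when each action is a single trial. We show that when each action consists of two consecutive trials, and the data are rationals written in binary, deciding whether the optimal expected reward reaches a given threshold is PSPACE-complete. Without the budget, the same problem is solved by sorting. It follows that the Canadian Traveller Problem with a budget on disambiguations, in the model where disambiguating an open edge commits the agent to crossing it, is PSPACE-complete on graphs made of one deterministic edge and parallel two-edge paths. The reduction needs only three numbers per action, so it also applies to stochastic knapsack with sizes 1, 2 and "overflow", and to finite-horizon Bayesian bandits whose arms have three types and three possible rewards. These results concern the exact optimum. For the two-stage action problem we also give a polynomial-time approximation scheme.

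**Keywords** Action budget · Canadian traveller problem · PSPACE-completeness · Adaptive policy

## 1 The problem

Let $\mathcal A$ be a finite set of *actions*. Each $\alpha\in\mathcal A$ has two *probabilities* $p_\alpha,q_\alpha\in(0,1)$ and a *reward* $r_\alpha>0$, all rational and written in binary. Put
$$a_\alpha:=1-p_\alpha,\qquad c_\alpha:=p_\alpha(1-q_\alpha),\qquad u_\alpha:=p_\alpha q_\alpha r_\alpha .$$
For $A\subseteq\mathcal A$ and an integer $b\ge0$, let $F(A,b):=0$ if $b\le1$ or $A=\emptyset$, and otherwise let
$$F(A,b):=\max_{\alpha\in A}\Big[u_\alpha+a_\alpha F(A\setminus\{\alpha\},b-1)+c_\alpha F(A\setminus\{\alpha\},b-2)\Big].\tag{1}$$
We study the problem
$$Q:\quad\text{given }\mathcal A,p,q,r,\text{ a budget }k\text{ and a rational }\Theta,\text{ decide whether }F(\mathcal A,k)\ge\Theta .$$

To interpret $Q$, think of an agent who may attempt each action once. An attempt at $\alpha$ begins with a trial that succeeds with probability $p_\alpha$. If it does, a second trial follows at once and succeeds with probability $q_\alpha$. Two successes earn $r_\alpha$ and end the mission. Trials are independent, and at most $k$ are allowed in all. Thus $a_\alpha$ and $c_\alpha$ are the probabilities of failing after one trial and after two, and $F(\mathcal A,k)$ is the greatest expected reward of an adaptive policy.

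Blatz et al. (2010) solved the version with one trial per action. They proved that the chosen actions should be attempted in order of decreasing reward and that the optimal sets for successive budgets can be taken to be nested. This gives a greedy algorithm with $\mathcal O(|\mathcal A|^2)$ operations. Chade and Smith (2006) proved a closely related greedy theorem. The ordering result also solves $Q$ when $k\ge2|\mathcal A|$, since the budget then plays no role.

Our main result, Theorem 6, is that $Q$ is PSPACE-complete and that finding an optimal first action is PSPACE-hard. Unless P = PSPACE, efficient exact optimization therefore stops at one trial per action.

The obstacle to proving this is that an instance has no visible structure in which to encode a computation. There are no precedence constraints or correlations, durations are 1 or 2, and an action is just three numbers. We use instances whose actions are nearly identical. To first order, the remaining budget is then a random walk that the agent cannot influence, and the gain from an action is a function of the remaining budget drawn from a three-dimensional space. One basis function of this space alternates in sign. That is enough to arrange the actions in two stacks, one accessible at even budgets and the other at odd budgets, and two stacks can simulate a tape.

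Sections 1.1 and 1.2 describe consequences and earlier work. The proofs are in Sect. 2.

### 1.1 The problem is a Canadian Traveller Problem on paths of two edges

In the stochastic Canadian Traveller Problem (CTP) of Papadimitriou and Yannakakis (1991), an agent walks from $s$ to $t$ in a graph whose probabilistic edges are independently open or blocked. The aim is to minimize the expected length of the walk. We use the budgeted model of Blatz et al. (2010). A probabilistic edge must be *disambiguated*, from one of its endpoints, before it is used. If it is open the agent crosses it, and its status never changes. At most $k$ disambiguations are allowed.

The algorithm of Blatz et al. solves this problem when all edges join $s$ to $t$. Theorem 7 shows that subdividing each probabilistic edge once makes it PSPACE-complete. The resulting graph is series-parallel, and deleting $t$ leaves a star.

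The closest earlier work is that of Fried et al. (2013). They proved that CTP is PSPACE-complete on general graphs, and NP-hard on disjoint paths if edges can be sensed remotely at costs that depend on the agent's position. Ordinary CTP, with no budget or remote sensing, is solvable in polynomial time on disjoint paths (Bnaya et al. 2009). Fried et al. ask whether series-parallel graphs are tractable. Theorem 7 answers the budgeted form of that question, but says nothing about the form without a budget.

### 1.2 The problem reduces to knapsack and bandit problems with components of bounded size

In *stochastic knapsack* (Dean et al. 2008), items with deterministic values and independent random sizes are inserted one at a time. Each size is revealed on insertion. The first item to overflow earns nothing and ends the process. Dean et al. (2005) proved PSPACE-hardness for stochastic packing in two or more dimensions. Corollary 8 needs only one dimension and three possible sizes.

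In a *finite-horizon Bayesian bandit*, each arm has a hidden type drawn independently from a known prior. Given the types, rewards are independent, with a distribution determined by the arm and its type. The agent maximizes the expected total reward of $k$ pulls. The discounted infinite-horizon problem has an optimal index rule (Gittins 1979), while restless bandits, whose idle arms also change state, are PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Corollary 9 shows that a finite horizon suffices for hardness, even with three types and three possible rewards per arm.

Other hardness results for independent variables with small supports include NP-hardness of optimal ordering in optimal stopping (Agrawal et al. 2020) and #P-hardness of stochastic scheduling on parallel machines (Moseley et al. 2026).

Several ingredients of our proof are borrowed. We start from a game against nature (Papadimitriou 1985). Recording a bit by whether a resource has been used, and checking it with a rare request, comes from the hardness proof for online matching of Papadimitriou et al. (2021). Quadratic penalties for logic gates are standard, as is crossing two wires with three exclusive-or gates (see McColl 1981). Equation (7) is the usual performance-difference identity (see Kakade and Langford 2002). The main new step is Proposition 4, which fits the whole construction into three dimensions.

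## 2 The results

We reach Theorem 6 through two intermediate games. First, a small example shows how the budget affects the order of attempts.

**Example 1** Let $(p_\alpha,q_\alpha,r_\alpha)=(.5,.8,10)$ and $(p_\beta,q_\beta,r_\beta)=(.9,.5,12)$. The expected rewards are:

| | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $\alpha$ first | 4 | **6.7** | 7.24 |
| $\beta$ first | **5.4** | 5.8 | **7.6** |

The best first action alternates as the budget grows. For $k=3$ the smaller reward is attempted before the larger, which is never optimal with one-trial actions.

Consider a Boolean circuit $C$ whose inputs are ordered and are each marked *chosen* or *random*. The inputs are set in order: random ones by fair coins, and chosen ones by a player who sees all earlier inputs. Let $\operatorname{val}(C)$ be the greatest probability with which the player can make $C$ output 1. Every language in PSPACE has a public-coin interactive proof (Shamir 1992; Goldwasser and Sipser 1986). We use this theorem in the following form:
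$$\text{it is PSPACE-hard to distinguish }\operatorname{val}(C)\ge .9\text{ from }\operatorname{val}(C)\le .1 .\tag{2}$$
Fix $C$, and put $\nu_1:=\operatorname{val}(C)$ and $\nu_0:=1/2$. Below, "compute" means compute in time polynomial in the size of $C$.

A *stack program* is a fixed list of instructions acting on two initially empty stacks of bits, numbered 0 and 1.

- CHOOSE$(h)$, with $h$ an integer: the player pushes a bit $x$ of her choice on stack 0 and pays $hx$.
- TOSS: a fair random bit is pushed on stack 0.
- MOVE$(\sigma)$: the top bit of stack $\sigma$ is transferred to stack $1-\sigma$.
- DROP: the top bit of stack 0 is removed.
- TEST: the player pays the product of the two top bits.

No instruction may refer to the top of an empty stack. The player sees every bit. The *size* of the program is the number of instructions plus the sum of all $|h|$.

**Proposition 2** *We can compute a rational $K$ and a stack program of polynomial size, beginning with a CHOOSE, whose least expected payment is $K-\nu_x$ when the first bit is fixed to be $x\in\{0,1\}$.*

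*Proof* Give $C$ a new first input $x$, which is chosen, and a new last input, which is random. Let the new circuit $C'$ output the value of $C$ if $x=1$ and the new random input if $x=0$. Its value given $x$ is $\nu_x$. We may assume that each gate of $C'$ is the constant 1, or the AND or XOR of two distinct wires.

Read stack 0 from bottom to top, and then stack 1 from top to bottom, as one row of bits. Using MOVE, we can insert a chosen or tossed bit anywhere in the row, delete any bit, and charge the product of any two adjacent bits.

We can also charge other terms. A linear term in a chosen bit is added to that bit's coefficient $h$. Constants and linear terms in tossed bits are left out of the program, which changes the expected payment of every strategy by the same known amount. To charge $-yz$ for adjacent bits $y,z$, insert a chosen bit $e$ between them, charge
$$e(y+z-1)+1-y-z,$$
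and delete $e$. The minimum of this expression over $e$ is $-yz$. Integer multiples of products are charged by repetition.

To apply a gate to adjacent bits $y,z$, we use two chosen bits $d_1,d_2$ and charge
$$(y+z-d_1-2d_2)^2 .$$
This is 0 if $d_1=y\oplus z$ and $d_2=yz$, and at least 1 otherwise. Let $d$ be whichever of $d_1,d_2$ we wish to keep, and let $d'$ be the other. Pass through the rows
$$y\,z\ \to\ y\,d'\,z\ \to\ y\,d'\,d\,z\ \to\ y\,d\,z .$$
Each of the six pairs is adjacent at some point, so every term of the square can be charged. The inputs remain available afterwards. The constant 1 is a chosen bit $d$ with charge $1-d$.

Three such gates exchange adjacent bits $y,z$. Insert $d=y\oplus z$ between them, then $y\oplus d$ between $y$ and $d$, then $d\oplus z$ between $d$ and $z$. Deleting $y$, $d$ and $z$ leaves the values $z,y$.

The program creates the inputs of $C'$ in order and then evaluates its gates, using exchanges to make the operands adjacent. Finally it charges one minus the output bit. If some gate is set incorrectly, the total charge is at least 1. Hence the total charge is always at least one minus the true output of $C'$, and correct choices of the auxiliary bits give equality. The least expected charge given $x$ is thus $1-\nu_x$. Subtracting the expectation of the omitted terms gives the result. □

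Let $m$ be the size of this program, and put
$$\varepsilon:=\frac1{100m^2},\qquad\delta:=\varepsilon^2\le10^{-4}.$$

Our second game is a *ticket game* on the times $0,1,\dots,T-1$. A clock starts at 0 and advances in independent steps, of length 1 with probability $1-\delta$ and of length 2 with probability $\delta$. The probability $\rho_t$ that it visits $t$ satisfies $\rho_0=1$ and $\rho_{t+1}=1-\delta\rho_t$. At each visited time the player spends one ticket that is valid then and is not yet spent, and receives its payoff. There are three kinds of tickets.

- Each time $t$ has a *blank*, valid only at $t$ and paying 0.
- Some pairs $t,t+1$ have a *link*, valid at these two times and paying 1.
- *Stack tickets* are pushed on and popped from two stacks, between times, on a fixed schedule. Each stays on one stack for one nonempty interval of times, whether or not it is spent, and neither stack is ever empty. The only stack ticket valid at time $t$ is the top ticket $\tau(t)$ of stack $t\bmod 2$. It pays $w(t)\in[-1,1]$.

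Let $W_1$ be the greatest expected payoff among strategies that spend $\tau(0)$ at time 0. Let $W_0$ be the greatest among those that do not.

**Proposition 3** *We can compute a ticket game and a rational $K'$ such that $|W_x-K'-\varepsilon\nu_x|\le .08\,\varepsilon$ for $x=0,1$.*

*Proof* Put a permanent dummy ticket at the bottom of each stack. Every other stack ticket will represent a bit of the program, with "spent" standing for 1. Let $n(y)$ be the least integer $n$ with $(1-\delta)^n\le y$.

A DROP pops a ticket and takes no time. Every other instruction becomes a *run* of consecutive times:

| Instruction | Times in the run | Payoff $w$ | Stack operations |
|---|---|---|---|
| CHOOSE$(h)$ | one even time | $-\varepsilon h$ | push a new ticket on stack 0 beforehand |
| TOSS | $n(1/2)$ times, the last even | 1 at the last time | push a new ticket on stack 0 beforehand |
| MOVE$(\sigma)$ | two times, the first of parity $\sigma$ | 1 at both times | push a new ticket on stack $1-\sigma$ beforehand, and pop stack $\sigma$ afterwards |
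| TEST | $n(\varepsilon)$ times | 1 at the last two times | none |

The first run is at time 0. An idle time is inserted before a run when parity requires it, and $w=0$ wherever it is unspecified. Call the TOSS, MOVE and TEST runs *working runs*. Every two consecutive times within a working run have a link, and there are no other links. Since $n(y)\le1+\delta^{-1}\ln(1/y)$, the number $T$ of times is polynomial.

A *miss* is a visited time of a working run at which the player receives 0. Her total payoff is the number of visited times in working runs, minus the *loss*
$$L:=\#\{\text{misses}\}+\varepsilon\sum_{\text{CHOOSE}(h)}h\cdot\mathbf 1\{\text{the new ticket is spent in this run}\}.$$
The expected number of visited times in working runs is computable and does not depend on the strategy. It therefore suffices to show that, given the first decision $x$, the least value of $\mathbb EL$ is within $.08\,\varepsilon$ of $\varepsilon(K-\nu_x)$.

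Call a run *complete* if all its times are visited. Given the visits and decisions at earlier times, a run of length $n$ is complete with probability between $(1-\delta)^n$ and $(1-\delta)^{n-1}$. For $n=n(y)$ this probability is within $\delta$ of $y$.

We couple the ticket game with a play of the stack program in which a tossed bit is 1 exactly when its run is complete. The chosen bits will be specified below, and will depend only on the history so far. Let $Z$ be the payment in this play. Then
$$\mathbb EZ\ge K-\nu_x-2m^2\delta,\quad\text{and optimal choices give}\quad \mathbb EZ\le K-\nu_x+2m^2\delta.\tag{3}$$
To see this, add to the payments already made the least expected payment for the remaining instructions under fair tosses. No choice lowers this quantity. Optimal choices and deterministic instructions preserve it. Each toss changes its conditional expectation by at most $2m\delta$, because remaining payments lie in $[-m,m]$.

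For the $j$th TEST, let $X_j$ be the product of the top bits and let $I_j$ indicate that its run is complete. Put
$$Y:=\sum_jI_jX_j+\varepsilon\sum_{\text{CHOOSE}(h)}h\cdot(\text{the chosen bit}),\qquad G:=\sum_{j<j'}I_jI_{j'} .$$
Let $B$ be the event that the clock skips a time of a CHOOSE or MOVE run, or the last time of a TEST run. Since $X_j$ is determined before its run,
$$|\mathbb EY-\varepsilon\,\mathbb EZ|\le m\delta,\qquad \mathbb EG\le\tbinom m2(\varepsilon+\delta)^2\le m^2\varepsilon^2,\qquad \Pr(B)\le2m\delta.\tag{4}$$

*Lower bound.* Take any strategy. Let a chosen bit be 1 exactly when the new ticket is spent in its CHOOSE run. A working run has one more time than it has links. So if it is complete and has no miss, a stack ticket is spent in it at a time when $w=1$.

Suppose that $B$ fails and there are no misses. By induction over the instructions, every bit equal to 1 is then represented by a spent ticket. This holds by definition for CHOOSE, and by the preceding count for TOSS and MOVE. The same count rules out a complete TEST with $X_j=1$.

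Thus, outside $B$, there is a miss whenever $\sum_j I_jX_j\ge1$. Since $\sum_jI_jX_j-G\le1$ always holds,
$$L\ge Y-G-\mathbf 1_B .$$

*Upper bound.* Choose all bits after the first by an optimal strategy for the stack program. At a visited CHOOSE time, spend the new ticket if the bit is 1 and the blank otherwise. At idle times spend the blank. In a working run, spend the first available ticket in this list: the link to the previous time; $\tau(t)$, provided $w(t)=1$; the link to the next time; the blank.

Once a time of a working run is skipped, every later visited time in that run uses the link to its predecessor. Consequently, outside $B$:

- a TOSS spends its new ticket exactly when it is complete;
- a MOVE spends its new ticket exactly when the old one was already spent;
- an incomplete TEST spends no stack ticket.

None of these runs has a miss. Tickets therefore represent their bits correctly up to the first complete TEST, which has a miss exactly when its $X_j$ is 1. Each later complete TEST has at most one miss, and there are at most $G$ of them. Hence $L\le Y+G$ outside $B$. Even on $B$, a miss can occur only at the last time of a run, so $L\le m$, while $Y\ge-m$. Therefore
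$$L\le Y+G+2m\mathbf 1_B .$$

By (3) and (4), the error in either direction is at most
$$2m^2\delta\varepsilon+m\delta+m^2\varepsilon^2+4m^2\delta\le8m^2\varepsilon^2=.08\,\varepsilon.\qquad\square$$

We next remove the validity restrictions. Put $\xi_t:=\delta^{-t}$, and let $\mathcal G$ be the space of rational linear combinations of the three functions
$$t\mapsto1,\qquad t\mapsto\xi_t,\qquad t\mapsto(-1)^t\xi_t^2 .$$
Write $w_i(t)$ for the payoff of ticket $i$ at a time $t$ when it is valid.

**Proposition 4** *We can compute rationals $y_0,\dots,y_{T-1}$ and, for each ticket $i$, a function $g_i\in\mathcal G$, such that for $0\le t<T$,*
$$g_i(t)-y_t=\xi_tw_i(t)\ \text{ if } i\text{ is valid at }t,\qquad g_i(t)-y_t\le0\ \text{ otherwise.}\tag{5}$$

*Proof* For a stack ticket $j$ that is on its stack at the times $t',\dots,t''$, let
$$\varphi_j(\xi):=(\xi-\xi_{t'}+1)(\xi_{t''}+1-\xi).$$
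Distinct $\xi_t$ differ by at least 2. Hence $\varphi_j(\xi_t)\ge1$ when $j$ is on its stack at time $t$, and $\varphi_j(\xi_t)\le-1$ otherwise.

For a stack ticket $i$, let $\psi_i$ be the sum of the quadratics $\varphi_j$ over $j=i$ and the tickets beneath $i$. Among the tickets belonging to stack $t\bmod2$, the sum $\psi_{\tau(t)}(\xi_t)$ includes exactly those whose terms are positive. Any other ticket $i$ belonging to that stack gives a different set of terms, so
$$\psi_i(\xi_t)\le\psi_{\tau(t)}(\xi_t)-1.\tag{6}$$

With $M$ to be fixed at the end, put
$$z_t:=\xi_T\,\psi_{\tau(t)}(\xi_t)-\xi_tw(t),\qquad y_t:=M\xi_t^2+z_t .$$

Suppose first that $i$ belongs to stack $\sigma$. Write $\xi_T\psi_i(\xi)=e_0+e_1\xi+e_2\xi^2$, and define
$$g_i(t):=e_0+e_1\xi_t+(M+e_2)(-1)^{t-\sigma}\xi_t^2 .$$
If $t\equiv\sigma\pmod 2$, then
$$g_i(t)-y_t=\xi_T\big(\psi_i(\xi_t)-\psi_{\tau(t)}(\xi_t)\big)+\xi_tw(t).$$
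This equals $\xi_tw(t)$ when $i=\tau(t)$, and is negative otherwise by (6). If $t\not\equiv\sigma\pmod 2$, then $g_i(t)-y_t$ is $-2M\xi_t^2$ plus a number independent of $M$.

Suppose next that $i$ is a blank or a link, valid at $t'$ and $t''\in\{t',t'+1\}$. Choose an affine function $\ell_i$ with $\ell_i(\xi_t)=z_t+\xi_tw_i(t)$ for $t\in\{t',t''\}$, and define
$$g_i(t):=M\big[\xi_t^2-(\xi_t-\xi_{t'})(\xi_t-\xi_{t''})\big]+\ell_i(\xi_t).$$
This is affine in $\xi_t$, so it belongs to $\mathcal G$. We have
$$g_i(t)-y_t=-M(\xi_t-\xi_{t'})(\xi_t-\xi_{t''})+\ell_i(\xi_t)-z_t .$$
This has the required value at $t'$ and $t''$. At every other time, the coefficient of $M$ is at most $-1$.

Each inequality still to be satisfied is thus a lower bound on $M$ by a computable rational. There are polynomially many of them, and we take $M$ at least as large as all. □

Define the *free game* by letting the player spend any unspent ticket $i$ at a visited time $t$, for the payoff $g_i(t)/\xi_t$. By (5), a strategy for the ticket game earns exactly $\sum_t\rho_ty_t/\xi_t$ more, in expectation, in the free game. Conversely, take a strategy for the free game and replace every use of an invalid ticket by the blank of the current time. By (5) this cannot lower the payoff. The result is a legal strategy for the ticket game, and the use of $\tau(0)$ at time 0 is unaffected. The two optimal values of the free game are therefore
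$$W'_x=W_x+\sum_{t<T}\rho_ty_t/\xi_t\qquad(x=0,1).$$

We now realize the free game as the first-order part of recursion (1). For use in Corollary 9, we allow $u_\alpha$ to be negative, and we allow the boundary value $F(A,1)$ to be a constant $v$. Problem $Q$ has $v=0$. Given an action $\alpha^*$, let $F_1$ be the term for $\alpha^*$ in the maximum defining $F(\mathcal A,k)$, and let $F_0$ be the maximum of the other terms.

**Proposition 5** *Let $(u,v)$ be either $(1,0)$ or $(-\delta-2\delta^3,-\delta)$. We can compute a set $\mathcal A$, an action $\alpha^*\in\mathcal A$, a budget $k\le|\mathcal A|$, rationals $\theta$ and $\gamma>0$, and rationals $a_\alpha,c_\alpha,u_\alpha$ within $\delta^4$ of $\delta-\delta^2,\ \delta^3,\ u$ respectively, such that*
$$|F_x-\theta-\gamma\nu_x|\le\gamma/10\qquad(x=0,1).$$

*Proof* Let $\mathcal A$ be the set of tickets, $\alpha^*:=\tau(0)$ and $k:=T+1$. The blanks and dummies alone number $T+2$, so $k\le|\mathcal A|$.

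Put $a:=\delta-\delta^2$ and $c:=\delta^3$. Define $V(0):=0$, $V(1):=v$ and
$$V(b):=u+aV(b-1)+cV(b-2)\qquad(b\ge2).$$
The characteristic roots are $\delta$ and $-\delta^2$. Solving the recurrence gives
$$V(b)=\frac{u}{1-a-c}+\kappa_1\delta^b+\kappa_2(-\delta^2)^b,$$
where
$$(\delta+\delta^2)\kappa_1=v-\frac u{1-\delta},\qquad(\delta+\delta^2)\kappa_2=\frac u{1+\delta^2}-v .$$
For both choices of $(u,v)$, the numbers $\kappa_1$ and $\kappa_2$ are nonzero.

For $j=1,2$, the function $t\mapsto V(k-t-j)$ lies in $\mathcal G$. Its coefficients on $\xi_t$ and $(-1)^t\xi_t^2$ are $\kappa_1\delta^{k-j}$ and $\kappa_2(-\delta^2)^{k-j}$. These two coefficient pairs are not proportional, so the two functions and the constant 1 span $\mathcal G$. We can therefore compute $u'_\alpha,a'_\alpha,c'_\alpha$ with
$$g_\alpha(t)=u'_\alpha+a'_\alpha V(k-t-1)+c'_\alpha V(k-t-2)\qquad(0\le t<T).$$
Let $\Gamma$ be the largest of 1 and all $|u'_\alpha|,|a'_\alpha|,|c'_\alpha|,|g_\alpha(t)|$. Set
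$$\eta:=\frac{\delta^4}{2^TT\Gamma^2},\qquad(u_\alpha,a_\alpha,c_\alpha):=(u,a,c)+\eta\,(u'_\alpha,a'_\alpha,c'_\alpha).$$
These numbers have polynomially many bits and are within the stated distances. In particular, $a_\alpha,c_\alpha>0$ and $a_\alpha+c_\alpha\le\delta$.

A *history* $\omega$ is a sequence of 1s and 2s, and $|\omega|$ denotes its sum. It is *live* if $|\omega|<T$, which means that at least two units of budget remain. It is *final* if it is not live but extends a live history by one step. A policy $\pi$ assigns an action to each live history, without repetition along any history. These policies are exactly the deterministic strategies of the free game.

Let $P_\pi(\omega)$ be the product along $\omega$ of $a_\alpha$ for each step 1 and $c_\alpha$ for each step 2, where $\alpha$ is the action used at that step. Unrolling (1) shows that $F_x$ is the maximum, over policies with the corresponding first action, of
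$$J(\pi):=\sum_{\omega\text{ live}}P_\pi(\omega)u_{\pi(\omega)}+\sum_{\omega\text{ final}}P_\pi(\omega)V(k-|\omega|).$$
For a live $\omega$, with $\alpha=\pi(\omega)$ and $b=k-|\omega|$, our choices give
$$u_\alpha+a_\alpha V(b-1)+c_\alpha V(b-2)-V(b)=\eta\,g_\alpha(|\omega|).$$
Multiply by $P_\pi(\omega)$ and sum over the live histories. The intermediate values of $V$ cancel, leaving
$$J(\pi)=V(k)+\eta\sum_{\omega\text{ live}}P_\pi(\omega)\,g_{\pi(\omega)}(|\omega|).\tag{7}$$

Let $P(\omega)$ be the product formed from $a$ and $c$ instead. Since $a=\delta\cdot(1-\delta)$ and $c=\delta^2\cdot\delta$, this is $\delta^{|\omega|}$ times the probability that the clock begins with the steps $\omega$. Replacing $P_\pi$ by $P$ therefore turns the sum in (7) into the expected payoff of $\pi$ in the free game.

Each product has at most $T$ factors, all in $[0,1]$, so $|P_\pi(\omega)-P(\omega)|\le T\eta\Gamma$. There are fewer than $2^T$ live histories. The replacement thus changes the sum by at most $2^TT\eta\Gamma^2=\delta^4$, for every $\pi$. Hence
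$$|F_x-V(k)-\eta W'_x|\le\eta\delta^4\le.02\,\eta\varepsilon .$$
By Proposition 3, the result follows with $\gamma:=\eta\varepsilon$ and $\theta:=V(k)+\eta\big(K'+\sum_t\rho_ty_t/\xi_t\big)$. □

**Theorem 6** *Problem $Q$ is PSPACE-complete, and finding an optimal first action is PSPACE-hard. Both statements hold even if $k\le|\mathcal A|$, all probabilities lie in $(.99,1)$, and all rewards lie in $(.99,1.01)$.*

*Proof* Recursion (1) has depth at most $|\mathcal A|$. If $D$ is a common denominator of all the $a_\alpha,c_\alpha,u_\alpha$, then $D^{|A|}F(A,b)$ is an integer with polynomially many bits. Depth-first evaluation therefore uses polynomial space.

For hardness, apply Proposition 5 with $(u,v)=(1,0)$, and set
$$p_\alpha:=1-a_\alpha,\qquad q_\alpha:=1-\frac{c_\alpha}{p_\alpha},\qquad r_\alpha:=\frac{u_\alpha}{1-a_\alpha-c_\alpha}.$$
These lie in the stated ranges and give the prescribed $a_\alpha,c_\alpha,u_\alpha$. We have $\theta+.4\gamma\le F_0\le\theta+.6\gamma$. If $\operatorname{val}(C)\ge.9$ then $F_1\ge\theta+.8\gamma$, and if $\operatorname{val}(C)\le.1$ then $F_1\le\theta+.2\gamma$.

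The threshold $\Theta:=\theta+.7\gamma$ thus separates the two cases of (2), with margin $\gamma/10$. Moreover, $\alpha^*$ is the only optimal first action in the first case and is not optimal in the second. □

We make three remarks on the theorem.

(1) Unless P = PSPACE, no polynomial-time rule selects optimally, even if it recomputes its priorities from the remaining actions and budget after every attempt.

(2) The budget is at most the number of actions and the durations are 1 or 2. The hardness does not come from packing large integers.

(3) The gap $\gamma$ is exponentially small. The theorem does not establish hardness for data written in unary, and it does not rule out good approximations. We give one in Theorem 10.

We now turn to the problems of Sects. 1.1 and 1.2. In each, the decision problem is to compare the optimum with a given rational, and numerical data are in binary unless stated otherwise.

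**Theorem 7** *The budgeted Canadian Traveller Problem of Sect. 1.1 is PSPACE-complete on graphs consisting of a deterministic edge $st$ and internally disjoint $s$–$t$ paths of two probabilistic edges each. Finding an optimal first disambiguation is PSPACE-hard on these graphs.*

*Proof* Between disambiguations, an optimal agent follows shortest routes over edges known to be open. Recursion on the next edge to be disambiguated has depth at most the number of edges. This gives membership in PSPACE as before.

Take an instance from Theorem 6 and put $R_\alpha:=r_\alpha+2(1-q_\alpha)/q_\alpha$, so that $.99<R_\alpha<1.04$. Give $st$ length 4. For each action, add a vertex $\alpha$, an edge $s\alpha$ of length 1 that is open with probability $p_\alpha$, and an edge $\alpha t$ of length $3-R_\alpha$ that is open with probability $q_\alpha$. Allow $k$ disambiguations.

The traveller is free to leave a path half explored, so we must check that this is never optimal. Suppose that the traveller is at $\alpha$, some budget remains, and $\alpha t$ has not been disambiguated. Disambiguating it, and using $st$ if it is blocked, has expected length at most $2.01+.01\cdot5<3$. Returning to $s$ first gives length at least $1+2.96$. So an optimal policy disambiguates $\alpha t$ at once.

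Also, an optimal policy never re-enters a path known to be blocked, and it takes $st$ when it is at $s$ with fewer than two disambiguations left. It is therefore a sequence of two-stage attempts. Relative to the length 4, an attempt at $\alpha$ saves $R_\alpha$ if it succeeds and wastes 2 if it fails at the second edge. Its expected saving is $p_\alpha q_\alpha R_\alpha-2c_\alpha=u_\alpha>0$. The optimal saving thus satisfies (1). The least expected length is $4-F(\mathcal A,k)$, and the optimal first choices coincide. □

**Corollary 8** *Stochastic knapsack with deterministic values is PSPACE-complete, even if the capacity $N$ is given in unary and every size is supported on $\{1,2,N+1\}$.*

*Proof* Membership follows by depth-first recursion. For hardness, take an instance from Theorem 6 and put $N:=k+1$ and $Z:=\max_\alpha u_\alpha/c_\alpha$. Item $\alpha$ has size 1 with probability $a_\alpha$, size 2 with probability $c_\alpha$, and size $N+1$ otherwise. Its value is
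$$z_\alpha:=\frac{u_\alpha+(1-a_\alpha-c_\alpha)Z}{a_\alpha+c_\alpha}.$$
One extra item has size 1 with probability $\zeta$, size $N+1$ otherwise, and value $Z/\zeta$.

Suppose for now that the process must stop after the extra item. We claim that with capacity $b+1$, and with the items of $A$ and the extra item available, the optimum is $Z+F(A,b)$. The extra item always yields $Z$ in expectation. For $b=0$, and then for $b=1$, starting with $\alpha$ yields at most
$$(a_\alpha+c_\alpha)z_\alpha+a_\alpha Z=u_\alpha+(1-c_\alpha)Z\le Z .$$
For $b\ge2$, induction shows that starting with $\alpha$ yields $Z$ plus the bracket in (1). This proves the claim.

Allowing the process to continue after the extra item adds at most $\zeta\sum_\alpha z_\alpha$. Choose $\zeta$ to make this smaller than $\gamma/10$, and use the threshold $Z+\Theta$. □

**Corollary 9** *The finite-horizon Bayesian bandit problem with independent arms and a horizon given in unary is PSPACE-complete when each arm has three possible types and three possible rewards.*

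*Proof* Membership follows by recursion to depth $k$. For hardness, apply Proposition 5 with $(u,v)=(-\delta-2\delta^3,-\delta)$. Put
$$\zeta:=10\delta^2,\qquad G_\alpha:=\frac{1-a_\alpha-c_\alpha}{1-\zeta^2},\qquad H_\alpha:=c_\alpha-\zeta^2G_\alpha,\qquad e_\alpha:=-u_\alpha-\delta .$$
Then $G_\alpha\in[.99,1]$, $H_\alpha/\delta^3\in[.98,1.01]$ and $e_\alpha/\delta^3\in[1.99,2.01]$. Let $\beta_\alpha:=(\delta-e_\alpha)/a_\alpha\in(.9,1.1)$ and $\mu_\alpha:=e_\alpha/H_\alpha\in(1.9,2.1)$. Arm $\alpha$ has the following types.

- With prior probability $a_\alpha$, it always pays $-\beta_\alpha$.
- With prior probability $H_\alpha$, it always pays $-\mu_\alpha$.
- With prior probability $G_\alpha$, it pays $-\mu_\alpha$ with probability $\zeta$ and $\zeta\mu_\alpha/(1-\zeta)$ otherwise. Its mean is then 0.

Consider policies of the following form. Pull a fresh arm, and pull it a second time if it pays $-\mu_\alpha$. If a positive reward appears, keep that arm to the end. Otherwise discard it and take another fresh arm.

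A first pull has mean $-\delta=v$. With at least two pulls left, an attempt has expected reward $-\delta-e_\alpha=u_\alpha$. The arm is discarded after one pull with probability $a_\alpha$, and after two with probability $H_\alpha+\zeta^2G_\alpha=c_\alpha$. The best policy of this form therefore earns $F(\mathcal A,k)$. By induction, every value of $F$ that arises is at least $-2\delta$.

No other policy does better. Every pull has nonpositive conditional mean, so the value of any move is at most its immediate mean. After a positive reward, keeping that arm earns 0 and is optimal. A discarded arm has mean below $-.9$, so pulling it is worse than following the rule. Finally, after a first reward of $-\mu_\alpha$, following the rule earns at least
$$-\frac{e_\alpha+2\delta c_\alpha}{H_\alpha+\zeta G_\alpha}\ge-\frac{3\delta^3}{9\delta^2}>-\delta,$$
whereas switching to a fresh or discarded arm earns at most $-\delta$.

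Hence the optimum is $F(\mathcal A,k)$, and the threshold $\theta+.7\gamma$ separates the two cases of (2). □

Lastly, we show that the reward order of Blatz et al. remains nearly optimal for two-stage actions when the budget is large. Number the actions $1,\dots,n$ by nonincreasing reward. Call a policy *ordered* if it goes through this list once, attempting or skipping each action. The best ordered policy earns $D(1,k)$, where $D(j,b):=0$ if $j>n$ or $b\le1$, and otherwise
$$D(j,b):=\max\big\{D(j+1,b),\ u_j+a_jD(j+1,b-1)+c_jD(j+1,b-2)\big\}.$$

**Theorem 10** *For every instance of the two-stage action problem and every $\lambda\in(0,1)$,*
$$D(1,k)\ge\big(1-\lambda-2e^{-\lambda^2k/8}\big)F(\mathcal A,k).$$
*Consequently, maximizing the expected reward has a polynomial-time approximation scheme.*

*Proof* Assume $k\ge2$ and write $F:=F(\mathcal A,k)$. Let $f(A)$ be the expected largest reward among the successful actions of $A$, when each $\alpha$ succeeds independently with probability $p_\alpha q_\alpha$. The largest reward is taken to be 0 if none succeeds. This is the objective of Blatz et al. It is monotone and subadditive, and it is earned by attempting $A$ in reward order with no budget.

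Let $S_\alpha\in\{1,2\}$ be the duration that $\alpha$ has if it fails, so that $\Pr(S_\alpha=1)=a_\alpha/(a_\alpha+c_\alpha)$. Draw these durations independently of each other and of which actions succeed. They determine the list of actions that an optimal policy attempts if every attempt fails. Let $A$ be the set of these actions. Then
$$F\le\mathbb Ef(A),\qquad \sum_{\alpha\in A}S_\alpha\le k,\qquad |A|\le k-1.$$
The set $A$ splits into two sets of at most $\lfloor k/2\rfloor$ actions, and either can be attempted in full within the budget. Hence $f(A)\le2F$.

Form $A'$ by keeping each member of $A$ independently with probability $1-\lambda$. The best successful action is kept with that probability, so $\mathbb Ef(A')\ge(1-\lambda)F$. Now attempt $A'$ in reward order, with new independent outcomes and failure durations $S'_\alpha$.

Taken in the order of the original list, the variables
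$$\mathbf 1\{\alpha\in A'\}\,S'_\alpha-(1-\lambda)S_\alpha$$
are at most $k$ martingale differences, each bounded by 2 in absolute value. If $\sum_{\alpha\in A'}S'_\alpha\ge k$, their sum is at least $\lambda k$. By Azuma's inequality, this has probability at most $e^{-\lambda^2k/8}$. Otherwise every action of $A'$ that is reached starts with at least two units left, and the conditional expected reward is $f(A')$.

This mixture of ordered policies therefore earns at least $(1-\lambda)F-2Fe^{-\lambda^2k/8}$, which proves the inequality.

For the approximation scheme, we may assume $k\le2n$. If $k\ge8\lambda^{-2}\ln(2/\lambda)$, the best ordered policy earns at least $(1-2\lambda)F$, and it is found with $\mathcal O(nk)$ arithmetic operations after sorting. For smaller $k$, evaluating (1) directly takes $\mathcal O((2n)^k)$ operations, which is polynomial for fixed $\lambda$. □
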